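# A Short Proof of Front-Door Testability via Verma Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Front-door adjustment identifies the effect of a confounded treatment, provided that a mediator carries the whole effect and escapes the confounding. Bhattacharya and Nabi (2022) showed that, under a faithfulness assumption, one Verma constraint between an anchor variable and the outcome certifies these conditions. Their proof uses a lemma on inducing paths, a case analysis of forbidden edges, and the identifiability theorem of Tian and Pearl. We give a proof that needs none of the three. It inspects two open paths and computes one sum modulo 2. The same argument allows baseline covariates with arbitrary confounding.

## 1 Introduction

When a treatment and an outcome share an unmeasured cause, the front-door criterion (Pearl, 1995) can still identify the causal effect through a mediator. Its assumptions cannot be checked from these three variables alone. Theorem 1 of Bhattacharya and Nabi (2022) shows that a fourth variable, the *anchor*, makes a check possible. If a certain generalized independence holds between anchor and outcome, then no bidirected path joins the treatment to one of its children.

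Their proof first lists the collider paths that may join the anchor to the outcome and applies the theory of inducing paths. It then eliminates the offending edge configurations in turn. Most eliminations rest on the necessity half of the identifiability theorem of Tian and Pearl (2002), which is cited rather than proved.

We simplify this argument as follows. (i) We place the treatment in the district of the outcome by looking at the last edge of a single open path. This replaces both the list of paths and the case analysis. (ii) We prove the one non-identifiability fact that remains by a telescoping sum. The only result we import is that m-separation implies conditional independence. (iii) We show that the argument works with any number of baseline covariates.

**Related work:** The theorem and its assumptions are due to Bhattacharya and Nabi (2022). We keep their plan of using the two clauses of Verma faithfulness to exclude a direct effect and a confounded mediator. They also observed that treatment-outcome confounding is forced. The constraint goes back to Robins (1986) and Verma and Pearl (1990), and Entner et al. (2013) earlier used an auxiliary variable to certify backdoor adjustment. Guo et al. (2023) develop further tests based on the anchor. Bhattacharya et al. (2026) use the criterion, with covariates, to combine estimates from several models. Their version of faithfulness also stipulates that the reweighted distribution equals the post-intervention one.

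The statement of our Lemma 1 is a special case of the theorem of Tian and Pearl (2002). Its proof uses the parity idea of Shpitser and Pearl (2006), reduced here to one path and one noisy bit. The noise keeps the distributions strictly positive, a requirement stressed by Kivva et al. (2022). Karvanen (2026) gives general tools for extending constructions of this kind.

## 2 Problem Setup & Motivation

We observe an anchor $Z$, a treatment $A$, a mediator $M$ and an outcome $Y$. The front-door model allows confounding $A\leftrightarrow Y$ and imposes two restrictions.

- **(F1)** There is no edge $A\to Y$.
- **(F2)** There is no edge $A\leftrightarrow M$ and no edge $M\leftrightarrow Y$.

The aim is to deduce these from a property of the observed distribution $p$. For each value $m$, the ratio $p(Z,A,m,Y)/p(m\mid A,Z)$, which we take to be well defined, is a distribution over $(Z,A,Y)$. The *Verma constraint* says that $Z$ and $Y$ are independent under each of these distributions. We write it as

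$$
Z\perp\!\!\!\perp Y \quad\text{in}\quad p(Z,A,M,Y)/p(M\mid A,Z). \tag{1}
$$

This is the generalized independence associated with intervening on $M$.

## 3 Causal Graphical Models

An acyclic directed mixed graph (ADMG) $\mathcal G$ on a vertex set $V$ has directed and bidirected edges and no directed cycle. Its *districts* are the connected components of its bidirected part. We write $\mathcal G_m$ for the graph after intervening on $M$, obtained by deleting every edge with an arrowhead at $M$.

An interior vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *open given* a set $B$ if each collider is in $B$ or has a descendant in $B$, and no other interior vertex is in $B$. When no set is mentioned, $B$ is empty. Two vertices are *m-separated* given $B$ if no path between them is open given $B$.

We need just one property of the nested Markov factorization (Richardson et al., 2023). If $p$ is nested Markov with respect to $\mathcal G$, then m-separation in $\mathcal G$ implies conditional independence in $p$. Equivalently, **two variables that are dependent given $B$ are joined by a path that is open given $B$.**

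A *causal model for* $\mathcal G$ has a hidden variable on each bidirected edge and a private noise term at each vertex, all mutually independent. Each vertex is a function of its parents, its noise, and the hidden variables on its edges. The functions are unrestricted and may ignore arguments. The intervention $\operatorname{do}(m)$ replaces the equation for $M$ by the constant $m$.

The distribution $p(V\setminus M\mid\operatorname{do}(m))$ is *identified* in $\mathcal G$ if any two causal models for $\mathcal G$ with the same strictly positive observed distribution agree on it. Admitting more models, such as those with zero probabilities or richer hidden structure, only makes identifiability a stronger hypothesis. Our results therefore hold under those conventions too.

## 4 Testability Of Front-Door

Let $p(Z,A,M,Y)$ be nested Markov with respect to an ADMG $\mathcal G$. The assumptions of Bhattacharya and Nabi (2022) are the following.

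- **(A1)** *Mediation.* $\mathcal G$ contains $A\to M\to Y$.
- **(A2)** *Relevance.* $Z$ is not a descendant of $A$. Moreover, $Z\not\perp\!\!\!\perp A$ and $Z\not\perp\!\!\!\perp Y\mid A,M$.
- **(A3)** *Verma faithfulness.* Each conditional independence in $p$ is an m-separation in $\mathcal G$. Each generalized independence entails that the associated post-intervention distribution is identified in $\mathcal G$, and that the matching m-separation holds in the post-intervention graph.

We apply (A3) only to the constraint (1), for which it says:

- **(a)** $p(Z,A,Y\mid\operatorname{do}(m))$ is identified in $\mathcal G$;
- **(b)** $\mathcal G_m$ has no open path between $Z$ and $Y$.

**Theorem 1** (Bhattacharya and Nabi, 2022). *Suppose that (A1)–(A3) and the constraint (1) hold. Then $M$ is the only child of $A$, the edge $A\leftrightarrow Y$ is present, and $M$ lies outside the district of $A$ and $Y$. In particular, $p$ is nested Markov with respect to an ADMG, namely $\mathcal G$ itself, in which no bidirected path joins $A$ to a child of $A$.*

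Conditions (F1) and (F2) follow at once. All proofs are in Appendix A.

The idea is that each dependence in (A2) supplies one open path. An edge $A\to Y$ would extend the first path to $Y$, against (b). The last edge of the second path shows that the district of $Y$ contains $A$ or $M$. By (a) and the next lemma, it does not contain $M$. So it is the district of $A$, and all bidirected paths from $A$ to $M$ are excluded together.

**Lemma 1.** *Let $M\to Y$ be an edge of an ADMG on $V$. If $M$ and $Y$ lie in the same district, then $p(V\setminus M\mid\operatorname{do}(m))$ is not identified.*

To see why, let $M$ copy a hidden bit $U_1$. Passing bits along a bidirected path from $M$ to $Y$, we can make the other vertices of the path sum to either $\epsilon$ or $U_1+M+\epsilon$ modulo 2, where $\epsilon$ is noise. The two sums agree until we intervene on $M$.

## 5 Extension To Baseline Covariates

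Now let $p$ be nested Markov with respect to an ADMG $\mathcal G$ on $V=C\cup\{Z,A,M,Y\}$, where $C$ is a set of further variables, none a descendant of $A$. Bhattacharya and Nabi (2022, Appendix D) describe the corresponding criterion and illustrate it with covariates that have no bidirected edges. Our argument enumerates no graphs, so it applies whatever bidirected edges meet $C$.

**Theorem 2.** *Assume (A1) and (A3). Suppose that $Z$ is not a descendant of $A$, that $Z\not\perp\!\!\!\perp A\mid C$, and that $Z\not\perp\!\!\!\perp Y\mid A,M,C$. If $Z\perp\!\!\!\perp Y\mid C$ in $p(V)/p(M\mid A,Z,C)$, then no bidirected path in $\mathcal G$ joins $A$ to a child of $A$.*

## 6 Conclusion

The testability theorem comes down to three facts. The treatment has no child but the mediator, the treatment shares a district with the outcome, and the mediator does not. Two open paths and a parity computation establish them, under the original assumptions and with or without baseline covariates.

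## Appendix A: Proofs

**Theorem 1:**

*Proof.* By (A1), (A2) and acyclicity, every directed edge points forward in the order $Z,A,M,Y$.

Since $Z\not\perp\!\!\!\perp A$, some path without colliders joins $Z$ to $A$. It is a single edge, since otherwise its latest vertex in this order would be a collider. An edge $A\to Y$ would extend it to an open path in $\mathcal G_m$, against (b). So $M$ is the only child of $A$.

Since $Z\not\perp\!\!\!\perp Y\mid A,M$, some path from $Z$ to $Y$ is open given $\{A,M\}$. Let $X$ be the vertex just before $Y$ on it. By (b), $X\ne Z$, so $X$ is conditioned on and must be a collider. As $Y$ has no children, the last edge is $X\leftrightarrow Y$. By (a) and Lemma 1, the district of $Y$ does not contain $M$. Hence $X=A$, and this district is also the district of $A$. ∎

**Lemma 1:**

*Proof.* Take a path $M\leftrightarrow V_1\leftrightarrow\cdots\leftrightarrow V_k=Y$, where $k\ge1$. Put independent fair bits $U_1,\dots,U_k$ on its edges, in order, and give $Y$ a private bit $\epsilon$ with $\Pr(\epsilon=1)=1/4$. Let the vertices off the path be independent fair bits. For $t\in\{0,1\}$, define a model by the following equations modulo 2:

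$$
M=U_1,\qquad V_i=W_i+W_{i+1},\qquad\text{where }(W_1,\dots,W_{k+1})=(tU_1,\ U_2,\dots,U_k,\ tM+\epsilon).
$$

Each vertex of the path uses only the bits on its own edges, except that $Y$ also uses $\epsilon$ and its parent $M$. So both are causal models for the graph. Summing the equations for the $V_i$ gives

$$
S:=V_1+\cdots+V_k=t(U_1+M)+\epsilon.
$$

Without intervention, $M=U_1$ and so $S=\epsilon$. The variables $M,V_1,\dots,V_{k-1}$ are independent fair bits, because they bring in the fresh summands $U_1,\dots,U_k$ one at a time. They do not involve $\epsilon$. Thus $(M,V_1,\dots,V_{k-1},S)$ has the same strictly positive law in both models. So does $(M,V_1,\dots,V_k)$, which is its image under a fixed bijection.

Under $\operatorname{do}(m)$, however, $S=t(U_1+m)+\epsilon$. This equals $1$ with probability $1/4$ if $t=0$ and with probability $1/2$ if $t=1$. Since $S$ is a function of $V\setminus M$, the models disagree on $p(V\setminus M\mid\operatorname{do}(m))$. ∎

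*Remark.* Using binary variables loses no generality. If larger state spaces are prescribed, split each into two parts of positive measure, labelled $0$ and $1$. Each vertex computes its bit as above, with $Y$ reading the label of $M$. It then uses private noise to draw its value from a fixed positive distribution on the part with that label. The observed distributions still agree and are positive, and the law of $S$ under $\operatorname{do}(m)$ still differs.

**Theorem 2:**

*Proof.* By (A3), $\mathcal G_m$ has no path from $Z$ to $Y$ that is open given $C$. By (A3) and Lemma 1, $M$ is outside the district of $Y$. No vertex of $C\cup\{Z\}$ descends from $A$. Hence $Y$ has no children, $M$ has only the child $Y$, and neither has a descendant in $C$.

Take a path from $Z$ to $A$ that is open given $C$. It avoids $M$ and $Y$: if it contained $Y$, then $Y$ would be a blocking collider, and if it contained $M$ but not $Y$, then $M$ would be one. The directed paths from its colliders to $C$ also avoid $M$, so it remains open given $C$ in $\mathcal G_m$. An edge $A\to Y$ would extend it to such a path from $Z$ to $Y$. So $M$ is the only child of $A$.

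Now take a path from $Z$ to $Y$ that is open given $C\cup\{A,M\}$. Its interior vertices are all conditioned on, so all are colliders. As $Y$ has no children, every edge after the first is bidirected. The interior vertices therefore lie in the district of $Y$, and $M$ is not among them. If $A$ were not among them either, they would all lie in $C$, and the path would be open given $C$ in $\mathcal G_m$. So $A$ lies in the district of $Y$, which does not contain $M$. ∎
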